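# The Envelope Theorem and Euler Equations beyond Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The envelope theorem of Marimon and Werner expresses the directional derivatives of a value function as a max-min over saddle points of the Lagrangian. Non-concave problems often have no saddle points. We extend the theorem by admitting further inequality constraints, finitely or infinitely many, that require no saddle point, concavity, constraint qualification, or differentiability in the choice variable. The choice set is compact, and the data are continuous or upper semicontinuous, with continuous derivatives in the parameter. At every parameter value, the max-min formula holds for almost every level of the further constraints. The exceptional set cannot be dispensed with. If the levels are finite in number and random, with a continuous and compactly supported density, we obtain the directional derivatives of the expected value at every parameter value, including the contribution of jumps. This yields an Euler equation for non-concave dynamic programs with such shocks and with binding constraints.

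## 1 Introduction

An envelope theorem for a constrained problem has to put a price on the constraints. In a concave problem the prices come from saddle points of the Lagrangian, and Milgrom and Segal (2002, Corollary 5) obtain the directional derivatives of the value function as a max-min over solutions and multipliers. Marimon and Werner (2015, Theorem 1; journal version 2021) observed that the argument uses the saddle points rather than concavity itself. Neither result needs derivatives in the choice variable. This matters in recursive problems, where the objective contains an unknown value function.

Without concavity, however, the existence of saddle points is a severe restriction. With increasing returns it can fail throughout an open set of parameters. With indivisibilities the value function can be discontinuous. We show that the formula survives in such problems.

We make three contributions, all for compact choice sets and data that are continuously differentiable in the parameter.

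First, we extend *the envelope theorem* to problems with two groups of constraints. The constraints $h(x,y)\ge0$ have saddle-point multipliers, as in Marimon and Werner. The constraints $g(x,y)+b\ge0$ need not have any. Theorem 1 gives the max-min formula for every $x$ and almost every level $b$. If the second group is absent, we recover the theorem of Marimon and Werner, with no exceptional set. If all constraints are put in the second group, no saddle-point assumption or constraint qualification remains. In many applications $b$ is already in the model, as wealth or an endowment. These results are in Sections 2 and 3.

Second, we study *the expected value function* when $b\in\mathbb R^l$ has a continuous density with compact support. Theorem 2, in Section 4, gives its directional derivatives at every $x$. They cannot be found by integrating the formula of Theorem 1, because jumps of the value function contribute to them. The multiplier of $g$ becomes a measure. Section 5 contains examples.

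Third, in Section 6 we derive *the Euler equation* for dynamic programs with smooth, non-concave data and independent shocks of this kind. The constraints may bind, provided that the chosen state is interior to the state space. The equation holds for every measurable selection of next-period solutions.

Earlier formulas for directional derivatives follow two main routes. One uses saddle points, as in the papers above and in Correa and Seeger (1985). The other uses smooth or Lipschitz dependence on the choice variable together with qualification conditions; see Gauvin and Dubeau (1982), Bonnans and Shapiro (2000), Morand, Reffett and Tarafdar (2015), and Bai and Ye (2023). More recently, Mao and Ye (2026) estimate directional subdifferentials, and Bolte, Pauwels and Traoré (2026) obtain an almost-everywhere gradient formula for definable data under a constraint qualification. For data that are sufficiently smooth in the choice variable, Sard's theorem makes constraint qualifications generic (Spingarn and Rockafellar, 1979). That argument is unavailable here, since our choice set is only a metric space.

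The closest precedent for our method is Clarke (1976), who used monotonicity of the value in $b$ to show that almost all inequality-constrained problems are calm. We rely on the differentiability theorems for monotone functions of Chabrillac and Crouzeix (1987), Borwein, Burke and Lewis (2004), and Borwein and Wang (2005). These results concern changes in $b$ alone. Our task is to pass to changes in $x$, whose effect on the constraints depends on the choice, at a prescribed $x$ and with non-unique solutions and multipliers. Proofs are in the Appendix.

## 2 The Envelope Theorem

Consider the problem

$$\max_{y\in Y} f(x,y)\quad\text{subject to}\quad h(x,y)\ge0,\qquad g(x,y)+b\ge0. \tag{1}$$

The parameter $x$ belongs to an open set $X\subset\mathbb R^m$. The function $h$ takes values in $\mathbb R^k$, and $k=0$ is allowed.

The function $g$ and the level $b$ take values in a separable Banach space $E$, ordered by a closed convex cone with non-empty interior. The leading case is $E=\mathbb R^l$ with the coordinatewise order. A continuum of constraints is covered by taking $E$ to be the continuous functions on a compact metric space. We write $a\gg0$ if $a$ is interior to the cone, and we fix $\mathbf 1\gg0$ such that $-\mathbf 1\le a\le\mathbf 1$ whenever $\|a\|\le1$. In $\mathbb R^l$ we take $\mathbf 1=(1,\dots,1)$.

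Let $V(x,b)$ be the value of (1), equal to $-\infty$ if the problem is infeasible, and let $Y^*(x,b)$ be the set of solutions. Put $Y(x,b)=\{y\in Y: g(x,y)+b\ge0\}$. When $V(x,b)$ is finite, define

$$\Lambda^*(x,b)=\{\lambda\in\mathbb R^k_+ : f(x,y)+\lambda h(x,y)\le V(x,b)\ \text{ for all } y\in Y(x,b)\}.$$

If this set is non-empty, then $Y^*(x,b)\times\Lambda^*(x,b)$ is the set of saddle points of $f+\lambda h$ on $Y(x,b)\times\mathbb R_+^k$. No multiplier for $g$ is involved.

Our assumptions are as follows.

**A1.** $Y$ is a compact metric space. The functions $f$ and $h_i$ are upper semicontinuous, and bounded in $y$ for each $x$. Either $g$ is continuous, or $E=\mathbb R^l$ and each $g_j$ is upper semicontinuous.

**A2.** The derivatives $D_xf$, $D_xh$ and $D_xg$ exist and are continuous on $X\times Y$.

**A3** (at a point $(x,b)$). There is a constant $C$ such that, for all $(x',b')$ near $(x,b)$, the problem is feasible and $\Lambda^*(x',b')$ contains a vector of norm at most $C$.

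For $k=0$, condition A3 asks only for feasibility near $(x,b)$. For $k>0$ it holds, by the Kuhn–Tucker saddle-point theorem, if the sets $Y(x',b')$ are convex, $f$ and $h$ are concave in $y$, and some $\hat y$ has $h(x,\hat y)\gg0$ and $g(x,\hat y)+b\gg0$.

A subset of $E$ is called *null* if it is contained in an Aronszajn null set. In $\mathbb R^l$ this means Lebesgue measure zero. In general, null sets are closed under countable unions, have empty interior, and are negligible for every non-degenerate Gaussian measure (Benyamini and Lindenstrauss, 2000, Chapter 6).

Directional derivatives are taken in the sense of Hadamard:

$$V'(x,b;d,e)=\lim_{n\to\infty}\frac{V(x+t_nd_n,\,b+t_ne_n)-V(x,b)}{t_n},$$

where the limit must be the same for all $t_n\downarrow0$, $d_n\to d$ and $e_n\to e$. A function is *differentiable* at a point if its directional derivative there is a continuous linear function of the direction. In finite dimensions this is ordinary differentiability. For a continuous linear functional $\mu$ on $E$, let

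$$\mathcal L(x,y,\lambda,\mu)=f(x,y)+\lambda h(x,y)+\mu g(x,y).$$

**Theorem 1:** *Assume A1 and A2. For every $x\in X$ there is a null set $N(x)\subset E$ such that the following hold whenever $b\notin N(x)$ and A3 is satisfied at $(x,b)$.*

*(i) $V(x,\cdot)$ is differentiable at $b$. Its derivative $\mu$ is a positive functional, and $\mu(g(x,y^*)+b)=0$ for every $y^*\in Y^*(x,b)$.*

*(ii) For all $d\in\mathbb R^m$ and $e\in E$,*

$$\begin{aligned}V'(x,b;d,e)&=\mu e+\max_{y^*\in Y^*(x,b)}\ \inf_{\lambda\in\Lambda^*(x,b)}D_x\mathcal L(x,y^*,\lambda,\mu)\,d\\&=\mu e+\min_{\lambda\in\Lambda^*(x,b)}\ \max_{y^*\in Y^*(x,b)}D_x\mathcal L(x,y^*,\lambda,\mu)\,d.\end{aligned}\tag{2}$$

*The set $N(x)$ depends only on the functions $f(x,\cdot)$, $h(x,\cdot)$ and $g(x,\cdot)$. If $k=0$, then A3 holds at every feasible $(x,b)$ with $b\notin N(x)$.*

Since $N(x)$ does not depend on how the parameter enters the problem, one null set serves all perturbations satisfying the assumptions.

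Theorem 1 contains Theorem 1 of Marimon and Werner. We read that theorem with the existence of saddle points near $x$ as a hypothesis. (Lemma 1 of the 2015 draft asserts existence without concavity, but Examples 1 and 2 below show that it has to be assumed.) Their qualification condition provides points $\hat y_1,\dots,\hat y_k$ with $h(x,\hat y_i)\ge0$ and $h_i(x,\hat y_i)>0$. Hence $\sum_i h(x',\hat y_i)$ is uniformly strictly positive for $x'$ near $x$. Summing the inequalities $f(x',\hat y_i)+\lambda h(x',\hat y_i)\le V(x')$ then bounds the multipliers near $x$.

Now take $E=\mathbb R$ and $g\equiv0$. For $b>0$, condition A3 holds and the problem does not depend on $b$. Choose any such $b$ outside $N(x)$. Formula (2) with $d=\pm1$ and $e=0$ gives their two one-sided derivatives.

## 3 Differentiability of the Value Function

When all constraints are of the second kind, Theorem 1 takes a simple form.

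**Corollary 1:** *Assume A1, A2 and $k=0$. For every $x$ and every feasible $b\notin N(x)$,*

$$V'(x,b;d,0)=\max_{y^*\in Y^*(x,b)}\big[D_xf(x,y^*)+\mu D_xg(x,y^*)\big]d,\qquad \mu=D_bV(x,b). \tag{3}$$

*At such a point, $V$ is differentiable if and only if the vector in brackets is the same for all solutions. In particular, $V$ is differentiable if the solution is unique.*

The criterion follows from (2), because a maximum of linear functions is linear only if they all coincide. Note that all solutions share one multiplier, although the problem is not concave.

The next result identifies the distributions of $b$ under which (3) is guaranteed to hold with probability one.

**Proposition 1:** *For a Borel probability measure $\nu$ on $E=\mathbb R^l$, the following are equivalent.*

*(i) $\nu$ is absolutely continuous.*

*(ii) For every problem satisfying A1 and A2 with $k=0$, every $x$, and $\nu$-almost every feasible $b$, there is a vector $\mu$ for which the first equality in (3) holds for all $d$.*

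## 4 Expected Value Functions

Let $E=\mathbb R^l$, let $B\subset\mathbb R^l$ be open, and suppose that A3 holds throughout $X\times B$. Let $\rho$ be a continuous probability density with compact support in $B$. The expected value function is

$$\bar V(x)=\int_B V(x,b)\rho(b)\,db.$$

The function $V(x,\cdot)$ may jump, and the location of a jump may move with $x$. To account for this we change coordinates, using a variant of the benefit function of Luenberger (1992). Let

$$G(x,z)=\max_{y:\ h(x,y)\ge0}\ \min\{f(x,y),\ g_1(x,y)+z_1,\dots,\ g_l(x,y)+z_l\}$$

and $\theta(x,z)=z-G(x,z)\mathbf 1$. Since the maxima are attained,

$$u\le G(x,z)\iff u\le V(x,z-u\mathbf 1). \tag{4}$$

As $z$ varies, the point $(\theta(x,z),G(x,z))$ traces the graph of $V(x,\cdot)$ with its jumps filled in.

Fix $x$ and suppress it in the notation. The function $G$ is non-decreasing in $z$, and $G(z+s\mathbf 1)\le G(z)+s$ for $s\ge0$. It is therefore Lipschitz, and the weights

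$$\pi(z)=D_zG(z),\qquad \pi_0(z)=1-\sum_{j=1}^l\pi_j(z)$$

exist and are non-negative almost everywhere. Define

$$\hat Y(z)=\{y\in Y: f(x,y)\ge G(z),\ h(x,y)\ge0,\ g(x,y)+\theta(z)\ge0\},$$

$$\hat\Lambda(z)=\{\lambda\in\mathbb R_+^k: f(x,y)+\lambda h(x,y)\le G(z)\ \text{ whenever } g(x,y)+\theta(z)\gg0\}.$$

Finally, let $M_j(x;\cdot)$ be the distributional derivative of $V(x,\cdot)$ with respect to $b_j$ on $B$. By monotonicity it is a positive measure. We call it the *multiplier measure* of constraint $j$.

**Theorem 2:** *Assume A1, A2, and A3 at every point of $X\times B$, and let $\rho$ be as above. Then $\bar V$ is locally Lipschitz, and for every $x\in X$ and every $d$,*

$$\bar V'(x;d)=\int_{\theta^{-1}(B)}\rho(\theta(z))\max_{y\in\hat Y(z)}\ \inf_{\lambda\in\hat\Lambda(z)}\Big[\pi_0(z)\big(D_xf+\lambda D_xh\big)+\pi(z)D_xg\Big]d\;dz, \tag{5}$$

*where the derivatives are evaluated at $(x,y)$. The maximum and the infimum can be interchanged. On $B$, the image of $\pi_0(z)\,dz$ under $\theta$ is Lebesgue measure, and the image of $\pi_j(z)\,dz$ is $M_j(x;\cdot)$.*

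Suppose that $k=0$, so that A3 only requires feasibility on $X\times B$. A *policy at $x$* is a Borel map $\sigma$ with $\sigma(b)\in Y^*(x,b)$ for all $b\in B$. Policies exist by the measurable selection theorem for semicontinuous optimization over compact sets (Bertsekas and Shreve, 1978, Proposition 7.33). Put

$$p(x,\sigma)=\int_B D_xf(x,\sigma(b))\,\rho(b)\,db+\sum_{j=1}^l\int_B D_xg_j(x,\sigma(b))\,\rho(b)\,M_j(x;db). \tag{6}$$

**Corollary 2:** *Under the assumptions of Theorem 2 with $k=0$, we have $\bar V'(x;d)\ge p(x,\sigma)d$ for every $x$, every $d$ and every policy $\sigma$ at $x$. Wherever $\bar V$ is differentiable, and hence almost everywhere, $D\bar V(x)=p(x,\sigma)$ for every policy $\sigma$ at $x$.*

## 5 Examples

In all the examples $k=0$.

**Example 1 (Roy's identity):** A consumer has a bounded, upper semicontinuous utility $f(y)$ on a compact set of bundles. Prices are $x$, wealth is $b$, and $g(x,y)=-xy$. By Corollary 1, at every price vector and almost every feasible wealth,

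$$V'(x,b;d,0)=-\mu\min_{y^*\in Y^*(x,b)}y^*d.$$

Take $Y=[0,1]$, $f(y)=y^2$ and $0<b<x$. The solution is $w=b/x$. A saddle-point multiplier $\lambda$ for the budget constraint would satisfy $y^2+\lambda(b-xy)\le w^2$ for all $y$. Setting $y=0$ gives $\lambda x\le w$, while $y=1$ gives $\lambda x\ge1+w$. Thus there is no saddle point at any such $(x,b)$, although Slater's condition holds.

Take instead $Y=\{0,1\}$, $f(y)=y$ and $x,b>0$. Then $V(x,b)=1$ if $b\ge x$, and $V(x,b)=0$ otherwise. The derivative in (3) vanishes for almost every $b$. The multiplier measure is the unit mass at $b=x$, and (6) gives the correct derivative $\bar V'(x)=-\rho(x)$.

**Example 2 (The exceptional set):** Let $Y=[-1,1]$, $g(x,y)=x-y$, and

$$f(y)=3y-|y|\,(1+\sin\log|y|),\qquad f(0)=0.$$

The function $f$ is Lipschitz and strictly increasing, so $V(x,b)=f(x+b)$ when $|x+b|<1$. At $x+b=0$, Slater's condition holds and $y=0$ is a saddle-point solution with multiplier $3$. Yet neither one-sided derivative of $V$ exists there. A saddle point at the given parameter alone is therefore not enough. Moreover, $N(x)$ must contain $-x$, so no null set works for all $x$.

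It is also essential that the constraints be inequalities. With the constraint $y=x+b$ and a continuous, nowhere differentiable $f$, formula (3) fails whenever $|x+b|<1$.

**Example 3 (Choices that are never optimal):** Let $Y=\{0,1,2\}$, $f(y)=y$, $B=(0,\infty)$, and

$$g(x,0)=0,\qquad g(x,1)=x-1,\qquad g(x,2)=-1.$$

At $x=0$ the choice $y=1$ is not optimal for any $b$, so $D_xf$ and $D_xg$ vanish at all solutions. For small $x>0$, however, $y=1$ is chosen when $1-x\le b<1$. Hence $\bar V'(0;d)=\rho(1)\max\{d,0\}$, in agreement with (5). The sets $\hat Y(z)$ in Theorem 2 therefore cannot be replaced by sets of solutions.

## 6 Dynamic Optimization and Euler Equations

Let the state space $Y\subset\mathbb R^m$ be compact, and let $X\supset Y$ be open. Let $F:X\times X\to\mathbb R$ and $g:X\times X\to\mathbb R^l$ be continuously differentiable, and let $\beta\in(0,1)$. In each period a level $b$ is drawn independently from a density $\rho$ as in Section 4. Suppose that $Y(x,b)$ is non-empty on $X\times B$. The Bellman equation is

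$$V(x,b)=\max_{y\in Y(x,b)}\{F(x,y)+\beta\bar V(y)\},\qquad \bar V(x)=\int_BV(x,b)\rho(b)\,db. \tag{7}$$

The associated operator is a contraction on the bounded, upper semicontinuous functions on $Y$. It preserves this class by compactness and Fatou's lemma. We let $\bar V$ be its fixed point, extended to $X$ by (7). The objective $f(x,y)=F(x,y)+\beta\bar V(y)$ then satisfies A1 and A2, with $D_xf=D_xF$. In particular, $\bar V$ is locally Lipschitz by Theorem 2.

**Theorem 3:** *Under these assumptions, let $V(x,\cdot)$ be differentiable at $b\in B$ with derivative $\mu$, as is the case for every $x$ and almost every $b$. Let $y^*$ be any solution at $(x,b)$ that lies in the interior of $Y$. Then $\bar V$ is differentiable at $y^*$, and for every policy $\sigma$ at $y^*$,*

$$\begin{aligned}0={}&D_yF(x,y^*)+\mu D_yg(x,y^*)+\beta\int_BD_xF(y^*,\sigma(b'))\,\rho(b')\,db'\\&+\beta\sum_{j=1}^l\int_BD_xg_j(y^*,\sigma(b'))\,\rho(b')\,M_j(y^*;db').\end{aligned}\tag{8}$$

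The constraints $g+b\ge0$ may bind in both periods, and no concavity or constraint qualification is assumed. Rincón-Zapatero (2020) obtains an Euler equation for non-concave stochastic programs with interior solutions. The last step of our proof is a sandwich argument of the kind developed by Clausen and Strub (2020), with the lower bound supplied by Corollary 2.

In the deterministic problems of Marimon and Werner, multipliers chosen independently at successive dates can violate the Euler equation. This cannot happen in (8): both $\mu$ and $M_j$ are determined by $V$, and any policy may be used.

## 7 Appendix

### 7.1 An auxiliary problem

We use two known results about the space $E$ of Section 2.

**(D1)** A Lipschitz function $E\to\mathbb R$ is differentiable outside a null set (Aronszajn, 1976).

**(D2)** A non-decreasing function $E\to\mathbb R$ is differentiable outside a null set (Borwein and Wang, 2005, Theorem 9 and Proposition 16; see also Duda, 2008, Corollary 17).

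Theorems 1 and 2 follow from a single lemma. For $\kappa\in\{0,1\}$ and $a\in E$, let $H(x,a)$ be the supremum of the numbers $u$ for which some $y\in Y$ satisfies

$$f(x,y)\ge u,\qquad h(x,y)\ge0,\qquad g(x,y)+a-\kappa u\mathbf 1\ge0. \tag{9}$$

For $\kappa=0$ we have $H=V$. For $\kappa=1$ and $E=\mathbb R^l$ we have $H=G$.

When $u=H(x,a)$ is finite, let $Y_\kappa(x,a)$ be the set of $y$ satisfying (9). It is non-empty and compact by A1. Let $\Lambda_\kappa(x,a)$ be the set of $\lambda\in\mathbb R^k_+$ such that, for all $y\in Y$,

$$g(x,y)+a-\kappa u\mathbf 1\gg0\quad\Longrightarrow\quad f(x,y)+\lambda h(x,y)\le u. \tag{10}$$

**Lemma 1:** *Assume A1 and A2. For every $x$ there is a null set $N_\kappa(x)$, depending only on the data at $x$, with the following property. Suppose that $a\notin N_\kappa(x)$ and that, on a neighbourhood of $(x,a)$, the function $H$ is finite and $\Lambda_\kappa$ contains vectors of norm at most a fixed $C$. Then $H(x,\cdot)$ has a positive derivative $\pi$ at $a$. For all $(d,e)$, the function*

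$$\Phi(y,\lambda)=(1-\kappa\pi\mathbf 1)\big[D_xf(x,y)+\lambda D_xh(x,y)\big]d+\pi\big[D_xg(x,y)d+e\big]$$

*has a saddle point on $Y_\kappa(x,a)\times\Lambda_\kappa(x,a)$, with $y$ maximizing and $\lambda$ minimizing, and $H'(x,a;d,e)$ equals the saddle value.*

**Proof:**

*Step 1: The null set.* Let $\mathcal U$ consist of $Y$ and the closed balls of positive rational radius centred at the points of a countable dense subset of $Y$. For $U\in\mathcal U$, define $H_U(a)$ in the same way as $H(x,a)$, but with $y$ restricted to $U$. For $q\in\mathbb Q^k$ and rational $r>0$, let $S_{q,r}$ be the set of $a$ such that $H(x,a)$ is finite and $\Lambda_\kappa(x,a)$ contains a vector within distance $r$ of $q$.

The functions $\max\{H_U,-j\}$, $j\in\mathbb N$, are real-valued and non-decreasing. The functions $\operatorname{dist}(\cdot,S_{q,r})$, for non-empty $S_{q,r}$, are Lipschitz. Let $N_\kappa(x)$ be the set where at least one of these countably many functions is not differentiable. It is null by (D1) and (D2).

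Fix $a\notin N_\kappa(x)$ with $u=H(x,a)$ finite, and take $j$ with $-j<u$. Along any sequence $a+t_nc_n$ with $t_n\downarrow0$ and $c_n$ convergent, the truncation of $H_Y$ at $-j$ is eventually inactive. Hence $H_Y=H(x,\cdot)$ has a derivative $\pi$ at $a$, which is positive by monotonicity. Two further facts follow.

(a) *If $U\in\mathcal U$ meets $Y_\kappa(x,a)$, then $H_U(a)=u$ and $H_U$ has derivative $\pi$ at $a$.* Indeed, $\max\{H_Y,-j\}-\max\{H_U,-j\}$ is non-negative, vanishes at $a$, and is differentiable there. Its derivative is therefore zero.

(b) *Given $\lambda\in\Lambda_\kappa(x,a)$, $\varepsilon>0$, $c\in E$ and $t_n\downarrow0$, there are $c_n\to c$ and $\lambda_n'\in\Lambda_\kappa(x,a+t_nc_n)$ with $|\lambda_n'-\lambda|\le2\varepsilon$.* Choose rational $r\le\varepsilon$ and $q$ with $|q-\lambda|\le r$. Then $a\in S_{q,r}$, so the distance to $S_{q,r}$ has a minimum, and hence derivative zero, at $a$. Thus $\operatorname{dist}(a+t_nc,S_{q,r})=o(t_n)$, which gives (b). This use of distance functions in place of density points is standard; see Duda (2008).

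*Step 2: Notation.* Let $t_n\downarrow0$, $d_n\to d$ and $e_n\to e$. Put

$$x_n=x+t_nd_n,\qquad a_n=a+t_ne_n,\qquad u_n=H(x_n,a_n),\qquad Q_n=\frac{u_n-u}{t_n}.$$

The functions $\varphi(y)=D_xf(x,y)d$, $\eta(y)=D_xh(x,y)d$ and $\gamma(y)=D_xg(x,y)d+e$ are continuous. By A2 and compactness, uniformly in $y$,

$$\begin{aligned}f(x_n,y)&=f(x,y)+t_n\varphi(y)+o(t_n),\\ h(x_n,y)&=h(x,y)+t_n\eta(y)+o(t_n),\\ g(x_n,y)+a_n&=g(x,y)+a+t_n\gamma(y)+o(t_n).\end{aligned}\tag{11}$$

For large $n$, choose $y_n\in Y_\kappa(x_n,a_n)$ and $\lambda_n\in\Lambda_\kappa(x_n,a_n)$ with $|\lambda_n|\le C$. Every subsequence has a further subsequence along which $y_n\to\bar y$ and $\lambda_n\to\bar\lambda$. We work along such a subsequence.

*Step 3: $\liminf Q_n\ge\Phi(y^*,\bar\lambda)$ for every $y^*\in Y_\kappa(x,a)$.* Suppose instead that $Q_n\le\Phi(y^*,\bar\lambda)-\delta$ along a subsequence, where $\delta>0$. Choose $\varepsilon>0$ with $\varepsilon(1+2\pi\mathbf 1)<\delta$, and put

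$$s=\varphi(y^*)+\bar\lambda\eta(y^*),\qquad c=\gamma(y^*)-(\kappa s+2\varepsilon)\mathbf 1.$$

Then $s+\pi c=\Phi(y^*,\bar\lambda)-2\varepsilon\pi\mathbf 1\ge Q_n$.

Take $U\in\mathcal U$ containing $y^*$ and so small that $|\varphi+\bar\lambda\eta-s|\le\varepsilon$ and $\|\gamma-\gamma(y^*)\|\le\varepsilon$ on $U$. By (a),

$$w_n:=H_U(a+t_nc)=u+t_n\pi c+o(t_n).$$

For large $n$ this value is attained at some $v_n\in U$. That is,

$$f(x,v_n)\ge w_n,\qquad h(x,v_n)\ge0,\qquad g(x,v_n)+a+t_nc-\kappa w_n\mathbf 1\ge0.$$

The last inequality and (11) give

$$\begin{aligned}g(x_n,v_n)+a_n-\kappa u_n\mathbf 1&\ge t_n\big[\gamma(v_n)-c+\kappa(\pi c-Q_n)\mathbf 1+o(1)\big]\\&\ge t_n\big[\big(\varepsilon+\kappa(s+\pi c-Q_n)\big)\mathbf 1+o(1)\big].\end{aligned}$$

The right-hand side is $\gg0$ for large $n$. We may therefore apply (10) at $(x_n,a_n)$, which yields

$$u_n\ge f(x_n,v_n)+\lambda_nh(x_n,v_n)\ge w_n+t_n(s-\varepsilon)+o(t_n).$$

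Hence $\liminf Q_n\ge\Phi(y^*,\bar\lambda)-\varepsilon(1+2\pi\mathbf 1)$, a contradiction.

In particular, $Q_n$ is bounded below, so $\min\{u_n,u\}\to u$. The point $y_n$ satisfies (9) at $(x_n,a_n)$ with the number $\min\{u_n,u\}$. Passing to the limit by A1 shows that $\bar y\in Y_\kappa(x,a)$.

*Step 4: $\limsup Q_n\le\Phi(\bar y,\lambda)$ for every $\lambda\in\Lambda_\kappa(x,a)$.* Suppose instead that $Q_n\ge\Phi(\bar y,\lambda)+\delta$ along a subsequence, where $\delta>0$. Choose $\varepsilon>0$ with $\varepsilon(\pi\mathbf 1+2|\eta(\bar y)|)<\delta$, and now put

$$s=\varphi(\bar y)+\lambda\eta(\bar y),\qquad c=\gamma(\bar y)-(\kappa s-\varepsilon)\mathbf 1.$$

Then $s+\pi c=\Phi(\bar y,\lambda)+\varepsilon\pi\mathbf 1\le Q_n$. Take $c_n$ and $\lambda_n'$ from (b), and let

$$w_n:=H(x,a+t_nc_n)=u+t_n\pi c+o(t_n).$$

Since $g(x_n,y_n)+a_n-\kappa u_n\mathbf 1\ge0$ and $\gamma(y_n)\to\gamma(\bar y)$, the expansions (11) give

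$$\begin{aligned}g(x,y_n)+a+t_nc_n-\kappa w_n\mathbf 1&\ge t_n\big[c-\gamma(\bar y)+\kappa(Q_n-\pi c)\mathbf 1+o(1)\big]\\&=t_n\big[\big(\varepsilon+\kappa(Q_n-s-\pi c)\big)\mathbf 1+o(1)\big].\end{aligned}$$

This is $\gg0$ for large $n$. By (10) at $(x,a+t_nc_n)$, we have $f(x,y_n)+\lambda_n'h(x,y_n)\le w_n$. Because $f(x_n,y_n)\ge u_n$ and $h(x_n,y_n)\ge0$, it follows that

$$u_n\le f(x_n,y_n)+\lambda_n'h(x_n,y_n)\le w_n+t_n\big(s+2\varepsilon|\eta(\bar y)|\big)+o(t_n).$$

Hence $\limsup Q_n\le\Phi(\bar y,\lambda)+\varepsilon(\pi\mathbf 1+2|\eta(\bar y)|)$, again a contradiction.

*Step 5: Conclusion.* Since $\Lambda_\kappa(x,a)$ is non-empty, Steps 3 and 4 show that $Q_n$ is bounded. Thus $u_n\to u$. If $g(x,y)+a-\kappa u\mathbf 1\gg0$, the same strict inequality holds at $(x_n,a_n,u_n)$ for large $n$, and so $f(x_n,y)+\lambda_nh(x_n,y)\le u_n$. Taking limits shows that $\bar\lambda\in\Lambda_\kappa(x,a)$.

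For all $y^*\in Y_\kappa(x,a)$ and $\lambda\in\Lambda_\kappa(x,a)$ we have shown that

$$\Phi(y^*,\bar\lambda)\le\liminf Q_n\le\limsup Q_n\le\Phi(\bar y,\lambda).$$

Therefore $(\bar y,\bar\lambda)$ is a saddle point, and $Q_n$ converges to the saddle value along our subsequence. The saddle value does not depend on the subsequence, so the whole sequence converges to it. $\square$

### 7.2 Proofs

**Proof of Theorem 1:** Take $\kappa=0$, so that $H=V$, $Y_0=Y^*$ and $\Lambda^*\subset\Lambda_0$. For $q\in\mathbb Q^k_+$ let

$$W_q(b)=\sup\{f(x,y)+qh(x,y): y\in Y(x,b)\}.$$

Let $N(x)$ be the union of $N_0(x)$ and the sets where the non-decreasing functions $\max\{W_q,-j\}$, $j\in\mathbb N$, are not differentiable. It is null by (D2), and it depends only on the data at $x$.

Let $b\notin N(x)$ satisfy A3, and write $v=V(x,b)$. Lemma 1 applies with $\pi=\mu$. It gives (2) once we show that $\Lambda_0(x,b)\subset\Lambda^*(x,b)$.

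Let $\lambda\in\Lambda_0(x,b)$ and $R=\sup_y|h(x,y)|$, and take $j$ with $-j<v$. Every $y\in Y(x,b-\varepsilon\mathbf 1)$, with $\varepsilon>0$, satisfies $g(x,y)+b\gg0$. Hence

$$\max\{W_q(b-\varepsilon\mathbf 1),-j\}\le v+R|q-\lambda|.$$

Letting $\varepsilon\downarrow0$ and using differentiability at $b$, we get $W_q(b)\le v+R|q-\lambda|$. Thus $f+\lambda h\le v+2R|q-\lambda|$ on $Y(x,b)$. Letting $q\to\lambda$ shows that $\lambda\in\Lambda^*(x,b)$.

For complementary slackness, let $y^*$ be a solution and $c=g(x,y^*)+b\ge0$. The point $y^*$ remains feasible at level $b-tc$ for $t\in[0,1]$. So $V(x,b-tc)=v$ for these $t$, and $\mu c=0$.

Finally, let $k=0$, and let $b\notin N(x)$ be feasible. By Step 1 of Lemma 1, $V(x,b-\varepsilon\mathbf 1)$ is finite for small $\varepsilon>0$. Hence some $y$ has $g(x,y)+b\gg0$. This $y$ is feasible at all points near $(x,b)$, which is A3. $\square$

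**Proof of Proposition 1:** Corollary 1 shows that (i) implies (ii). For the converse we use Theorem 1.14 of De Philippis and Rindler (2016): if every Lipschitz function $\mathbb R^l\to\mathbb R$ is differentiable almost everywhere with respect to a positive Radon measure, then that measure is absolutely continuous.

If (i) fails, some Lipschitz function $\psi$ is thus non-differentiable on a set $A$ with $\nu(A)>0$. After adding a linear function, we may assume that $\psi$ is strictly increasing in each coordinate. Let $Y$ be a closed cube with $\nu(A\cap\operatorname{int}Y)>0$. Put $X=\mathbb R^l$, $f(x,y)=\psi(y)$ and $g(x,y)=x-y$.

When $x+b\in Y$, the unique solution is $x+b$, and $V(x,b)=\psi(x+b)$. If (3) held for some $\mu$ at $x=0$ and $b\in A\cap\operatorname{int}Y$, then $\psi$ would be differentiable at $b$. So (ii) fails. $\square$

**Proof of Theorem 2:** Fix $x$. Choose an open set $B'\supset\operatorname{supp}\rho$ with compact closure in $B$. By compactness, there are a constant $C$ and an open ball $X'$ around $x$, with closure in $X$, such that $\Lambda^*$ contains a vector of norm at most $C$ at every point of $X'\times B'$.

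*Step 1: A Lipschitz version of $G$.* Let $\tilde f=f-C|h^-|$, where $h^-$ is the vector of negative parts of $h$. This function is upper semicontinuous. If $\lambda\ge0$ and $|\lambda|\le C$, then $\tilde f\le f+\lambda h$. Also $\tilde f=f$ where $h\ge0$. Consequently

$$V(x',b)=\max_{y\in Y(x',b)}\tilde f(x',y)\qquad\text{on } X'\times B'.$$

Define

$$\tilde G(x',z)=\max_{y\in Y}\ \min\{\tilde f(x',y),\ g_1(x',y)+z_1,\dots,\ g_l(x',y)+z_l\}.$$

By A2, $\tilde G$ is Lipschitz on $X'\times\mathbb R^l$. For $x'\in X'$ and $u$ in the open set $I_z=\{u: z-u\mathbf 1\in B'\}$, equivalence (4) and its analogue for $\tilde f$ give

$$u\le G(x',z)\iff u\le V(x',z-u\mathbf 1)\iff u\le\tilde G(x',z). \tag{12}$$

It follows that $G(x',z)=\tilde G(x',z)$ whenever either number lies in $I_z$. In particular, if $\theta(x,z)\in B'$, then $G=\tilde G$ and $\theta\in B'$ on a neighbourhood of $(x,z)$.

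*Step 2: Multipliers.* Let $(x',z')$ be in such a neighbourhood, and write $u'=G(x',z')$ and $b'=\theta(x',z')$. By (4), $V(x',b'-\varepsilon\mathbf 1)<u'+\varepsilon$ for every $\varepsilon>0$. For small $\varepsilon$, choose $\lambda_\varepsilon\in\Lambda^*(x',b'-\varepsilon\mathbf 1)$ with norm at most $C$, and let $\lambda$ be a cluster point as $\varepsilon\downarrow0$.

Any $y$ with $g(x',y)+b'\gg0$ belongs to $Y(x',b'-\varepsilon\mathbf 1)$ for small $\varepsilon$. Hence $f(x',y)+\lambda h(x',y)\le u'$, which means that $\lambda\in\Lambda_1(x',z')$.

Lemma 1 with $\kappa=1$ therefore applies at almost every $z$ with $\theta(x,z)\in B'$. Since $Y_1(x,z)=\hat Y(z)$ and $\Lambda_1(x,z)=\hat\Lambda(z)$, it shows that $\tilde G'(x,z;d,0)$ equals the max-inf in (5), taken in either order.

*Step 3: Integration.* Let $R$ bound $|f|$ on $X'\times Y$. For $x',x''\in X'$,

$$\bar V(x'')-\bar V(x')=\iint\rho(b)\big[1_{\{u\le V(x'',b)\}}-1_{\{u\le V(x',b)\}}\big]\,du\,db.$$

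The integrand is bounded and Borel, because $V$ is upper semicontinuous. It vanishes unless $b\in\operatorname{supp}\rho$ and $|u|\le R$. Substituting $z=b+u\mathbf 1$ and using (12), we obtain

$$\bar V(x'')-\bar V(x')=\int\left(\int_{\tilde G(x',z)}^{\tilde G(x'',z)}\rho(z-u\mathbf 1)\,du\right)dz. \tag{13}$$

The inner integral vanishes for $z$ outside the compact set $\operatorname{supp}\rho+[-R,R]\mathbf 1$, and it is bounded by a constant times $|x''-x'|$. So $\bar V$ is Lipschitz on $X'$.

Now set $x'=x$ and $x''=x+td$, divide (13) by $t$, and let $t\downarrow0$. If $\theta(x,z)\notin B'$, then $z-\tilde G(x,z)\mathbf 1\notin B'$ by Step 1, and the inner integral is zero for small $t$. For almost every other $z$, the inner integral divided by $t$ tends to $\rho(\theta(x,z))\,\tilde G'(x,z;d,0)$, by Step 2 and continuity of $\rho$. Dominated convergence gives (5).

*Step 4: The measures.* The argument so far used only that $\rho$ is continuous with compact support in $B$. We may thus replace $\rho$ by any $\zeta\in C_c^1(B)$. Introduce a further scalar parameter $s$ near $0$, shrinking $B$ around $\operatorname{supp}\zeta$ if necessary.

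Replacing $f$ by $f+s$ adds $s$ to $V$. Replacing $g_j$ by $g_j+s$ translates $V$ in the variable $b_j$. Applying (5) to these two perturbations at $s=0$ gives

$$\int\zeta\,db=\int\zeta(\theta(z))\,\pi_0(z)\,dz,\qquad -\int V(x,b)\frac{\partial\zeta}{\partial b_j}\,db=\int\zeta(\theta(z))\,\pi_j(z)\,dz.$$

These identities determine the image measures as claimed. $\square$

**Proof of Corollary 2:** If $\theta(z)\in B$, then $V(x,\theta(z))\ge G(z)$ by (4), so $\sigma(\theta(z))\in\hat Y(z)$. Insert this point in place of the maximizer in (5). The last assertion of Theorem 2 turns the resulting integral into $p(x,\sigma)d$. If $\bar V$ is differentiable at $x$, the inequalities for $d$ and $-d$ give $D\bar V(x)=p(x,\sigma)$. Differentiability almost everywhere follows from Rademacher's theorem. $\square$

**Proof of Theorem 3:** For each $x$, the function $V(x,\cdot)$ is differentiable almost everywhere on $B$ by Theorem 1. Fix $d\in\mathbb R^m$. For small $t>0$, the point $y_t=y^*+td$ lies in $Y$. It is feasible at the level $b_t=b-g(x,y_t)+g(x,y^*)$. Hence

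$$F(x,y_t)+\beta\bar V(y_t)\le V(x,b_t)=V(x,b)-t\,\mu D_yg(x,y^*)d+o(t).$$

Subtract $V(x,b)=F(x,y^*)+\beta\bar V(y^*)$, divide by $t$, and let $t\downarrow0$. Together with Corollary 2, this gives

$$\beta\,p(y^*,\sigma)d\ \le\ \beta\,\bar V'(y^*;d)\ \le\ -\big[D_yF(x,y^*)+\mu D_yg(x,y^*)\big]d$$

for every $d$ and every policy $\sigma$ at $y^*$. The outer terms are linear in $d$, so they coincide. This is (8). It also shows that $\bar V'(y^*;\cdot)$ is linear, so the locally Lipschitz function $\bar V$ is differentiable at $y^*$. $\square$
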